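\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\sH}{\mathsf H}
\newcommand{\ff}{\mathfrak f}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\NIC}{N_{\mathrm{IC}}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\pardeg}{pardeg}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ord}{ord}

\title[Degree Bounds for Discriminants of Likelihood Equations]{Degree Bounds for Discriminants of Likelihood Equations of Singular Models}
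\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an irreducible algebraic statistical model of dimension $d\ge1$ and ML-degree $N\ge1$, with arbitrary singularities. We study the hypersurface of data along which the logarithmic derivatives of a critical point have a pole. We prove that its degree, with multiplicities, lies between $(d+2)N$ and $3d^2\NIC$, where $\NIC$ is the signed intersection cohomology Euler characteristic. For smooth models and for matrices of bounded rank, $\NIC=N$, and this hypersurface governs the numbers of real and positive critical points of general data. The lower bound is attained. Among models with complex coefficients, the upper bound is optimal up to a factor less than $3$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

We address a question that underlies every symbolic approach to maximum likelihood estimation:
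\begin{quote}
\textit{How complicated is the set of data at which the likelihood equations of a model degenerate?}
\end{quote}
Given data $u=(u_0,\dots,u_n)$, the \emph{likelihood equations} describe the critical points of $\sum u_i\log p_i$ on a model $X$. For general data, the number $N$ of complex critical points is the \emph{ML-degree}. The numbers of real and of positive critical points depend on $u$. They jump when critical points collide or leave the torus. Rodriguez and Tang \cite{RT} introduced the \emph{data-discriminant} to record such events, as the first step of a real solution classification.

Tang, de Wolff and Zhao \cite{TWZ} approach its main factor $\cD_J$ through the eliminant $E_f(u,p_0)$, a polynomial of degree $N$ in $p_0$ whose discriminant is a multiple of $\cD_J$. For singular $3\times3$ matrices, that multiple has degree $342$ and fills more than $30$ GB. Its degree $(2N-2)\deg_uE_f$ grows at least quadratically in $N$ for matrix models (Example \ref{ex:matrices}). One would like to know how much of this size belongs to the problem, and how much to the method.

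Degree formulas are known for generic linear models, by Kayser, Kretschmer and Telen \cite{KKT}, and for generically scaled toric models, by Goertz, Sturmfels and Telen \cite{GST}. The data at which solutions escape are studied in \cite{SV,TXZ}. The models in \cite{KKT,GST} are smooth in the torus, whereas mixture models, including the matrix benchmarks of \cite{TWZ}, are singular. Our \textbf{goal} is a degree estimate with no assumption on the singularities of the model or on its behavior at infinity. This is the \textbf{problem statement}:

\smallskip
\noindent\textbf{Given:} an irreducible model $X$ of dimension $d\ge1$ and ML-degree $N\ge1$.\\
\textbf{Wanted:} the degree of the polynomial $\cD_X(u)$ that records, with multiplicities, the poles of $\partial\log p_i/\partial u_j$ at the critical points.
\smallskip

The polynomial $\cD_X$ vanishes on every component of $\{\cD_J=0\}$ other than a coordinate hyperplane, and on every hypersurface along which a critical point leaves the torus. It need not vanish where a critical point merely passes through the singular locus of $X$. Our \textbf{main contributions} are as follows.
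\begin{enumerate}
\item For every such model we prove (Theorem \ref{th:main})
\[(d+2)\,N\ \le\ \deg\cD_X\ \le\ 3d^2\,\NIC,\]
where $\NIC$ is the signed intersection cohomology Euler characteristic of $X$. Neither the number of states nor the degrees of the model invariants occur. For singular models, $\NIC$ cannot be replaced by any function of $N$ (Example \ref{ex:horn}).
\item For smooth real models, and for matrices of any size and bounded rank, one polynomial of degree at most $3d^2N$ suffices for the real solution classification of general data (Corollary \ref{cor:main}).
\item The lower bound is attained in every dimension. There are complex models with $\NIC=N$ for which $\deg\cD_X/N$ is arbitrarily close to $d(d+2)$ (Theorem \ref{th:sharp}). So the quadratic dependence on $d$ is necessary.
\end{enumerate}

For a smooth model with a good compactification, $\deg\cD_X$ is a Chern number. The upper bound is then suggested by the identity of Libgober and Wood \cite{LW}, which writes the analogous number of a compact manifold as a second moment of the numbers $\chi(\Omega^q)$. For singular models we argue differently. We pass to large unramified covers, as Pardini did for the Severi inequality \cite{Par}. There the poles become cusps in a pencil of polynomials, and we show that each cusp uses a fixed amount of the degree of a Hodge bundle. A link between such cusps and second moments appears in Hertling's work on the variance of the spectrum \cite{Her}. Our tools are Katz's middle convolution \cite{Kat}, whose Hodge theory was developed in \cite{DS}, and a Riemann--Roch computation like Chiodo's \cite{Chi}. The Riemann--Roch terms contributed by the singularities cancel when we average over the convolution parameter.

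Section \ref{sec:prelim} defines $\cD_X$ and states the results that we quote. Section \ref{sec:cusps} bounds the number of cusps in a pencil. Section \ref{sec:main} contains the main theorem, examples and the proof. Section \ref{sec:sharp} treats sharpness.

\section{Preliminaries}\label{sec:prelim}

\subsection{Algebraic Statistics}
Let $T=(\C^*)^{n+1}$. By a \emph{model} we mean a closed irreducible subvariety $X\subset T$ of dimension $d\ge1$. In statistics, $X$ is cut out by model invariants $g_1,\dots,g_s$ and by $\sum p_i=1$. Smoothness always refers to this subvariety of $T$. The \emph{likelihood correspondence}
\[\Lambda^\circ_X=\Bigl\{(p,u)\in X_\reg\times\C^{n+1} : \sum u_i\,d\log p_i\text{ vanishes on }T_pX\Bigr\}\]
is the conormal bundle of $X_\reg$. It is smooth and irreducible of dimension $n+1$. Let $\Lambda_X$ be its closure in $T\times\C^{n+1}$. The ML-degree $N=N(X)$ is the degree of $\Lambda_X\to\C^{n+1}$. \emph{We assume throughout that $N\ge1$.}

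Let $\IC_X$ be the perverse intersection complex, and put $\NIC=\chi(X,\IC_X)$. The characteristic cycle of $\IC_X$ has the form $\sum_Zm_Z\Lambda_Z$, with $m_Z\ge0$ and $m_X=1$. By Franecki and Kapranov \cite{FK} (see also \cite{BW}),
\begin{equation}\label{eq:FK}
\NIC=\sum_Zm_ZN(Z).
\end{equation}
Thus $\NIC=N$ if the characteristic cycle is irreducible. For smooth $X$ this is Huh's formula $N=(-1)^d\chi(X)$ \cite{Huh13}.

\subsection{The Data-Discriminant}
Let $\pi:Y\to\C^{n+1}$ be the normalization of the data space in the function field of $\Lambda_X$. It is finite of degree $N$. The matrix
\[\sH=(\partial\log p_i/\partial u_j)_{i,j}\]
consists of rational functions on $Y$, homogeneous of degree $-1$ in $u$.

\begin{definition}[Data-Discriminant]
For a prime divisor $Q\subset Y$, let $\mu_Q\ge0$ be the largest pole order of an entry of $\sH$ along $Q$. Then $\cD_X$ is the homogeneous polynomial with divisor $\pi_*\sum_Q\mu_QQ$.
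\end{definition}

Let $e$ be the ramification index of $Q$. At a general point of $Q$ there are analytic coordinates $(z,v)$ on $Y$ and $(\varphi,v)$ on the data space such that
\begin{equation}\label{eq:normal}
\varphi=z^e,\qquad\log p=w\log z+\psi(z,v),
\end{equation}
with $w\in\mathbb Z^{n+1}$ and $\psi$ holomorphic. The derivatives $\partial_v\log p$ are holomorphic. Hence $\mu_Q$ is the pole order of $\partial_\varphi\log p=z\partial_z\log p/(ez^e)$.

\begin{lemma}\label{lm:mu}
If $w\ne0$, then $\mu_Q=e$ and $\pi(Q)$ is the hyperplane $w\cdot u=0$. If $w=0$ and $(p,u)$ is an immersion at a general point of $Q$, then $\mu_Q=e-1$.
\end{lemma}

\begin{proof}
If $w\neq 0$, the pole order is visible from \eqref{eq:normal}. The form $\sum u_i\,d\log p_i$ is zero on $Y$, and its residue along $Q$ is $w\cdot u$. Now let $w=0$. If $e=1$, there is no pole. If $e\ge2$, then $\partial_zu=0$ on $Q$, so the immersion hypothesis gives $\partial_zp\ne0$.
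\end{proof}

\begin{proposition}\label{pr:meaning}
\begin{enumerate}
\item Let $X$ be given by independent model invariants, as in \cite{TWZ}. Every irreducible factor of $\cD_J$ other than $u_0,\dots,u_n$ divides $\cD_X$.
\item Let $X$ be defined over $\mathbb R$, and let $\Lambda_X$ be smooth in codimension one. On each connected component of $\{u\in\mathbb R^{n+1}:\cD_X(u)\neq0\}$, the numbers of real and of positive critical points are constant outside a proper algebraic subset. If $X$ is smooth, no exceptional subset is needed.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The hypersurface $\cD_J=0$ is swept out by data for which the Lagrange likelihood equations have a solution with vanishing Jacobian determinant. If no $u_i$ is zero, such a solution has $p\in X$. Since the equations of $X$ are generically reduced, their Jacobian matrix drops rank on a set of dimension at most $d-1$. These points account for a set of data of dimension at most $d-1+s=n-1$, which has codimension two. Elsewhere the solution variety is $\Lambda^\circ_X$. So the factor comes from a divisor of $\Lambda_X^\circ$ with $e\ge2$, and Lemma \ref{lm:mu} applies.

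(2) A divisor $Q$ with $w=0$ maps to a divisor of $\Lambda_X$, and the two local rings coincide by the smoothness assumption. Hence Lemma \ref{lm:mu} applies to every $Q$. Over $U=\{\cD_X\ne0\}$ the $p_i$ are therefore units, and $\pi$ is \'etale by purity of the branch locus. The real points of $\pi^{-1}(U)$ form a covering of $U(\mathbb R)$ on which the signs of the $p_i$ are locally constant. For general $u$, the fiber of $\pi$ is the set of critical points. If $X$ is smooth, this holds for all $u\in U$, because $Y\to\Lambda_X$ is then finite and birational onto a smooth variety over $U$.
\end{proof}

\subsection{Variations of Hodge Structure}\label{sec:hodge}
Let $D$ be a simple normal crossing divisor on a smooth projective surface $S$. Let $\cL$ be an eigenspace of a finite order automorphism of a polarizable rational variation of Hodge structure on $S\setminus D$, with quasi-unipotent local monodromies and Hodge indices $0\le q\le d$. The \emph{exponents} of a loop are the numbers $\theta\in[0,1)$, with multiplicity, such that $e^{-2\pi i\theta}$ is an eigenvalue of its monodromy.

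Let $E$ be the Deligne extension whose residue $A_C$ along each component $C$ of $D$ has the exponents of a meridian as eigenvalues. Filter $E|_C$ by the sums of generalized eigenspaces with exponents $\ge\theta$, and call the graded pieces $E_{C,\theta}$. The Hodge filtration extends by subbundles to $E$ and to each $E_{C,\theta}$ \cite{Sch,Kol}. We denote its graded pieces by $E^q$ and $E^q_{C,\theta}$.

The \emph{parabolic degree} of a subquotient $G$ of $E_{C,\theta}$ is $\deg G+\theta\rk(G)\,C^2$, plus the weights induced on $G$ by the exponent filtrations of the other components at the crossing points. Put
\[\tilde c_1(E^q)=c_1(E^q)+\sum_{C,\theta}\theta\rk(E^q_{C,\theta})\,C,\qquad
\lambda=\sum_qq\,\tilde c_1(E^q),\qquad
\lambda_{C,\theta}=\sum_qq\pardeg E^q_{C,\theta}.\]
Then $\lambda\cdot C=\sum_\theta\lambda_{C,\theta}$. We use three known facts.

\smallskip
\noindent\textbf{(H1)} \cite[Appendix B]{EV} We have $\pardeg E_{C,\theta}=0$, and
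\[c_1(E)=-\sum_C\tr(A_C)\,C,\qquad2\,\mathrm{ch}_2(E)=\sum_{C,C'}\tr(A_CA_{C'})\,C\cdot C'.\]

\noindent\textbf{(H2)} Every subbundle $G\subset E_{C,\theta}$ satisfies $\pardeg G\le\lambda_{C,\theta}$. In particular $\lambda_{C,\theta}\ge0$.

\smallskip
This is a form of the usual semipositivity theorem; compare \cite{Bru}. On a Kawamata cover the monodromies are unipotent, parabolic degrees become ordinary degrees, and $E_{C,\theta}$ becomes an eigenspace of the inertia group. The graded pieces of its monodromy weight filtration are canonical extensions of polarized variations on a curve \cite{Sch,CKS}. Their Higgs bundles are semistable of degree zero \cite{Sim}. The subsheaf $\gr^qG\oplus\bigoplus_{j<q}E^j_{C,\theta}$ is stable under the Higgs field. So $\deg\gr^qG\le\sum_{j\ge q}\deg E^j_{C,\theta}$, and we sum over $q\ge0$.

\smallskip
\noindent\textbf{(H3)} \cite[2.14, 2.24, 3.11]{Sai} The filtered complex $\Omega_S^\bullet(\log D)\otimes E$ computes $H^*(S\setminus D,\cL)$ with its Hodge filtration, and its spectral sequence degenerates at the first page. The same holds on curves. Suppose that a meridian of $C$ acts trivially on its generalized eigenspace for $1$. Then $E_{C,0}$ underlies a variation on the open part of $C$, and the residue map to its cohomology is a morphism of mixed Hodge structures of type $(-1,-1)$.

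\section{Cusps in Pencils of Polynomials}\label{sec:cusps}

\subsection{General Pencils}
Let $W\subsetneq\C^m$ be a closed subvariety of pure dimension $d\ge1$, and let $P=\IC_W$. Fix a Whitney stratification of its closure $\overline W\subset\PP^m$ in which $W$ is a union of strata and the components of $W_\reg$ are strata. Fix $M\ge4$ and a linear form $l$ that is nonconstant on each component of $W$. For a general polynomial $g$ of degree $M$, put
\[f_t=g+tl,\qquad\rho=\frac M{M-1}.\]
Critical points of $f_t$ on $W$ are understood in the stratified sense. Let $B\subset\C^2$ be the set of pairs $(t,c)$ such that $c$ is a critical value of $f_t$. A \emph{cusp} is a pair $(x,t)$ such that $x\in W_\reg$ is a degenerate critical point of $f_t$. Let $\kappa$ be the number of cusps.

\begin{lemma}\label{lm:general}
\begin{enumerate}
\item The closure of every hypersurface $\{f_t=c\}$ is transverse to the strata at infinity.
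\item Each $f_t$ has finitely many critical points, and $B$ is a curve, finite over the $t$-line, on which $|c|=O((1+|t|)^\rho)$.
\item Each cusp $(x,t_0)$ has type $A_2$. Near $(t_0,f_{t_0}(x))$, the curve $B$ consists of the values $c_\pm(t)$ at two Morse points, and $c_+-c_-$ has order $3/2$ in $t-t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply Bertini's theorem to the leading form $g_M$ of $g$.

(2) The projectivized conormal bundles of the strata of $W$ have dimension $m-1$. Their limits $([y],[\eta])$ at infinity thus form a set of dimension at most $m-2$. The condition $dg_M(y)\in\C\eta$ has codimension $m-1$ in $g_M$, so it holds at none of these limits. It follows that $\|x\|^{M-1}=O(1+|t|)$ at critical points. Indeed, otherwise some sequence of critical points would satisfy $\|x\|\to\infty$, $x/\|x\|\to y$ and $df_t(x)/\|x\|^{M-1}\to dg_M(y)\neq0$. The set of critical pairs $(x,t)$ is closed by Whitney's condition (a). It is therefore finite over the $t$-line, and it has no isolated points for dimension reasons.

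(3) The pairs $(x,t)$ form a variety of dimension $d+1$, and being a cusp imposes $d+1$ conditions on $g$. Polynomials of degree $M\ge4$ realize every $3$-jet at one point, and every $2$-jet at one point together with every $1$-jet at another. So each of the following imposes at least one further condition: the type is not $A_2$; the form $dl$ vanishes on the kernel of the Hessian; another critical point has the same value. None of them occurs for general $g$. Thus $f_t$ is a versal unfolding of an $A_2$ point, up to an additive function of $t$.
\end{proof}

Let $K_t=R(f_t)_!P$. Let $\Delta\subset\C$ be a closed round disc with no critical value on its boundary, and let $c\in\partial\Delta$. By Lemma \ref{lm:general}, there are no vanishing cycles at infinity and the critical points are isolated. Since $P$ is perverse, the relative cohomology $H^*(\Delta,\{c\};K_t)$ is concentrated in degree $0$. This space $\Phi_\Delta$ is the sum of the spaces of vanishing cycles over $\Delta$.

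Let $\Sigma_\Delta$ be the multiset of eigenvalues of the monodromy of $\Phi_\Delta$ as $c$ runs around $\partial\Delta$. It is stable under complex conjugation, since $P$ is defined over $\Q$. For a disc containing all critical values, let $R$ be the size of $\Sigma_\Delta$, and let $R'$ be the number of its elements different from $1$. Neither depends on $t$. By \cite{Gin}, $R$ is the intersection number of the characteristic cycle of $P$ with the graph of $df_t$. Moreover,
\begin{equation}\label{eq:Rprime}
R-R'\ \ge\ \rk\bigl(H^0_c(W,P)\to H^0(W,P)\bigr).
\end{equation}
Indeed, this map factors through $H^0_c(W,P)=H^0(\Delta,\partial\Delta;K_t)\to\Phi_\Delta$, whose image is fixed by the monodromy.

\begin{theorem}\label{th:cusps}
In this setting, $\kappa\le\rho\,\bigl(3d^2R+12(d+1)R'\bigr)$.
\end{theorem}

\subsection{A Family of Local Systems}
For $a\in\Q$, let $\cK_a$ be the rank one local system on $\C^*$ with monodromy $\epsilon=e^{-2\pi ia}$. We write $\cK_a(\phi)$ for its pullback by a function $\phi$. By Lemma \ref{lm:general}(1) and Thom's isotopy lemma, the spaces
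\[(\cL_a)_{t,c}=H^0_c\bigl(W\setminus\{f_t=c\},\,P\otimes\cK_a(c-f_t)\bigr)\]
form a local system on $\C^2\setminus B$.

\begin{lemma}\label{lm:local}
Fix finitely many discs $\Delta$ as above, in lines $t=\mathrm{const}$. For all but finitely many $a\in\Q/\mathbb Z$ the following hold.
\begin{enumerate}
\item $\cL_a$ has rank $R$ and is a variation as in Section \ref{sec:hodge}.
\item Its monodromy along $\partial\Delta$ is trivial on the generalized eigenspace for $1$. The other eigenvalues form the multiset $\epsilon\Sigma_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $j$ be the inclusion of $W\setminus\{f_t=c\}$ into $\overline W$. We claim that $j_!$ and $Rj_*$ agree on $P\otimes\cK_a(c-f_t)$. On the closure of $\{f_t=c\}$, this follows from transversality if $\epsilon\ne1$. At the other points at infinity it holds unless $\epsilon^{M}$ is one of the finitely many eigenvalues on the nearby cycles of $P$ along the hyperplane at infinity.

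By Artin vanishing, the cohomology is now concentrated in degree $0$. Its dimension is $\chi(\C,K_t)-\chi((K_t)_c)=R$. It is an eigenspace in $IH^d$ of a projective cyclic cover of $\overline W$, obtained by extracting a root of $c-f_t$. These groups form a polarizable variation with quasi-unipotent local monodromies \cite{Sai}. Their Hodge indices lie in $[0,d]$, as they are summands of $H^d$ of a resolution.

(2) The stalk is $R\Gamma_c(\C\setminus\{c\},K_t\otimes\cK_a(c-y))$, where $y$ is the coordinate on $\C$. Center $\Delta$ at $0$. Split $\C$ into a thin closed annulus around $\partial\Delta$, the open disc inside it, and the open region outside it.

On the outer region, $\cK_a(c-y)\cong\cK_a(-y)$, so the monodromy is trivial. On the inner disc, $\cK_a(c-y)\cong\cK_a(c)$, so the monodromy is the scalar $\epsilon$, and the Euler characteristic is $\chi(\Delta,K_t)$. On the annulus, the cohomology sheaves of $K_t$ are iterated extensions of rank one systems. Substitute $y=cy'$ and note that the punctured annulus has Euler characteristic $-1$. This shows that it contributes $-[K_t|_{\partial\Delta}]\otimes\cK_a$ to the Grothendieck group of local systems on $\partial\Delta$.

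The last two contributions add up to $[\Phi_\Delta]\otimes\cK_a$. For almost all $a$, none of their cohomology groups has the eigenvalue $1$. The generalized eigenspace for $1$ then comes from the outer region alone.
\end{proof}

\subsection{Proof of Theorem \ref{th:cusps}}\ 

\smallskip
\noindent\textbf{Step 1. A ruled surface.}
Choose a smooth projective curve $\Gamma$, of degree $\nu$ over the $t$-line, such that the branches $c_1,\dots,c_r$ of $B$ are rational functions on $\Gamma$ and $\rho$ times the polar divisor of $t$ is integral. By Lemma \ref{lm:general}(2), the $c_i$ are sections of the corresponding line bundle, of degree $\rho\nu$. Let $S_0$ be its projective completion. The section at infinity $B_\infty$ has $B_\infty^2=-\rho\nu$. Blow up the intersection points of the graphs of the $c_i$ until their strict transforms $B_1,\dots,B_r$ are disjoint. We obtain a surface $\varpi:S\to\Gamma$ with reduced fibers.

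A \emph{cluster} at $\gamma\in\Gamma$ is a set $I$ of at least two indices which, for some integer $k\ge1$, is a class of the equivalence relation $\ord_\gamma(c_i-c_j)\ge k$. Let $h_I$ be the number of such $k$. We regard $\gamma$ as part of the cluster. Then
\begin{equation}\label{eq:self}
B_i^2=\rho\nu-\sum_{I\ni i}h_I.
\end{equation}
Each cluster gives a chain $C_1,\dots,C_{h_I}$ of exceptional curves. It is attached to a curve $C_0$, which is the strict transform of a fiber or the last curve of another chain. The curves $C_1,\dots,C_{h_I-1}$ are $(-2)$-curves and meet no section. In a nearby fiber, choose a disc $\Delta_I$ containing exactly the $c_i$ with $i\in I$. A meridian of $C_j$ is the product of a meridian of $C_{j-1}$ and the loop $\partial\Delta_I$, and these loops commute.

Apply Lemma \ref{lm:local} to the discs $\Delta_I$, to small discs around the $c_i$ in a general fiber, and to one large disc. Let $\cL=\cL_a$ for an admissible
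\[a=d/2+\xi,\qquad0<\xi<1/2.\]
After a further base change, the monodromy is unipotent around the strict transforms of all fibers and around the last curves of all chains. This base change preserves the multisets $\Sigma_\Delta$, and the sum of $h_I/\nu$ over the clusters lying above a given one.

Let $D$ consist of the sections, the reducible fibers and the fibers over $t=\infty$. Write $b_i$, $b_\infty$ and $b_I$ for the sum of $\theta(1-\theta)$ over the exponents around $B_i$, around $B_\infty$ and along $\partial\Delta_I$, respectively.

\smallskip
\noindent\textbf{Step 2. Riemann--Roch.}
Let $\omega$ be the relative canonical class and $\ff$ a general fiber. For a class $G$ in the Grothendieck group of $S$, put $\delta(G)=\chi(S,G)-\chi(G|_\ff)\chi(\cO_\Gamma)$. Riemann--Roch gives $\delta(G)=\mathrm{ch}_2(G)-\frac12c_1(G)\cdot\omega$. We evaluate $\delta(E)$ using (H1).

Vertical curves that meet a section have nilpotent residue, so they give no cross terms with sections. Vertical curves with a nonzero exponent are $(-2)$-curves, on which $\omega$ has degree zero. The purely vertical part of $2\,\mathrm{ch}_2(E)$ is the sum of $-\tr(A_C-A_{C'})^2$ over the nodes of the fibers.

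Let $\theta$ be an exponent of $\partial\Delta_I$. The corresponding exponent of $C_j$ is the fractional part $\{j\theta\}$, and $h_I\theta$ is an integer. The difference $\{j\theta\}-\{(j-1)\theta\}$ equals $\theta-1$ for $h_I\theta$ values of $j$, and equals $\theta$ otherwise. The squares add up to $h_I\theta(1-\theta)$. Since $\omega\cdot C=-C^2$ for a section $C$, we get
\[2\delta(E)=-b_\infty B_\infty^2-\sum_ib_iB_i^2-\sum_Ih_Ib_I.\]
By \eqref{eq:self}, this reads
\begin{equation}\label{eq:delta}
2\delta(E)=\rho\nu\Bigl(b_\infty-\sum_ib_i\Bigr)+\nu\,\Psi(\xi),\qquad
\Psi(\xi)=\sum_I\frac{h_I}\nu\Bigl(\sum_{i\in I}b_i-b_I\Bigr).
\end{equation}

\noindent\textbf{Step 3. Vanishing of cohomology.}
On a fiber not contained in $D$, let $j$ be the inclusion of $\C\setminus\{c_1,\dots,c_r\}$ into $\C$. By Lemma \ref{lm:local}(2), the codimensions of the local invariants of $\cL$ at the $c_i$ add up to $R$, so $\chi(\C,j_*\cL)=0$. The monodromy along a large circle has no invariants, so $H^0=0$. Also $H^2=0$, since $\C$ is affine. Hence $H^*(\C,j_*\cL)=0$.

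So the sum of the residue maps along $B_1,\dots,B_r$ is an isomorphism on the cohomology of each such fiber. By the Leray spectral sequence, it is also an isomorphism on $H^*(S\setminus D,\cL)$. Put $\Omega=\omega+B_\infty$ and
\[G_q=E^{q+1}-E^q\otimes\Omega(B_1+\dots+B_r)+\sum_iE^q_{B_i,0}.\]
Fact (H3) on $\ff$ gives $\chi(G_q|_\ff)=0$. The bundle $\Omega_S^1(\log D)$ is an extension of $\Omega(\sum B_i)$ by $\varpi^*L$, where $L$ is the logarithmic cotangent bundle of $\Gamma$. So (H3) on $S$ gives
\[\chi(G_q)=\chi(G_{q-1}\otimes\varpi^*L)=\chi(G_{q-1}).\]
Since $G_q=0$ for $q<-1$, we obtain $\delta(G_q)=0$ for all $q$.

The bundle $\Omega(\sum B_i)$ is trivial on each $B_i$, and $\Omega\cdot(\Omega-\omega)=\Omega\cdot B_\infty=0$. Therefore $\delta(G_q)=0$ means
\begin{align*}
\delta(E^{q+1})-\delta(E^q)&=c_1(E^q)\cdot\Omega+\sum_{i,\ \theta>0}\deg E^q_{B_i,\theta}\\
&=\tilde c_1(E^q)\cdot\Omega+\sum_{i,\ \theta>0}\pardeg E^q_{B_i,\theta}.
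\end{align*}
The parabolic corrections cancel because $\Omega\cdot B_i=-B_i^2$, while $\Omega$ has degree zero on $B_\infty$ and on the interior curves of the chains. Multiply by $q$ and sum. Numerically, $\Omega=-B_\infty-\rho\nu\,\ff+K_{S/S_0}$, so
\begin{equation}\label{eq:identity}
\rho\nu\,\lambda\cdot\ff+\lambda\cdot B_\infty=\delta(E)+\lambda\cdot K_{S/S_0}+\sum_{i,\ \theta>0}\lambda_{B_i,\theta}.
\end{equation}

\noindent\textbf{Step 4. Positivity.}
For large $A$, the region $|c|>A(1+|t|)^\rho$ misses $B$ and has fundamental group $\mathbb Z$. There $\cL$ is an iterated extension of rank one systems. So $E_{B_\infty,\theta}$ is an iterated extension of line bundles of parabolic degree zero. Its Hodge subbundles have parabolic degree at most zero, and hence $\lambda\cdot B_\infty\le0$. By (H2), the last sum in \eqref{eq:identity} is nonnegative, and so is the degree of $\lambda$ on each component of the effective divisor $K_{S/S_0}$.

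Let $C$ be the last curve of the chain of a cluster $I$ over a cusp, and suppose that $\xi<1/6$. We claim that
\begin{equation}\label{eq:gain}
\lambda\cdot C\ge1/6-\xi.
\end{equation}
The monodromy of a Morse point in $d$ variables is $(-1)^d$. That of an $A_2$ point has eigenvalues $(-1)^de^{\pm2\pi i/6}$. By Lemma \ref{lm:local}(2), each of the two sections meeting $C$ has the single nonzero exponent $\xi$. The preceding curve of the chain has the nonzero exponents $1/6-\xi$ and $5/6-\xi$. These four numbers add up to $1$, so $E|_C=E_{C,0}$ has degree $-1$.

If $E|_C$ has a summand of positive degree, then \eqref{eq:gain} follows from (H2). Otherwise $E|_C\cong\cO^{R-1}\oplus\cO(-1)$. At the node, the plane of vectors of positive weight meets the fiber of $\cO^{R-1}$ nontrivially. This gives a line subbundle of parabolic degree at least $1/6-\xi$, and (H2) again yields \eqref{eq:gain}.

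The coefficient of $C$ in $K_{S/S_0}$ is $h_I$. By Lemma \ref{lm:general}(3), the $h_I$ over one cusp add up to $3\nu/2$. Hence
\begin{equation}\label{eq:ineq}
\rho\nu\,\lambda\cdot\ff\ \ge\ \delta(E)+\tfrac32\nu\kappa\max(1/6-\xi,0).
\end{equation}

\noindent\textbf{Step 5. The general fiber.}
List the numbers $q+\theta$, with multiplicities $\rk E^q_{B_\infty,\theta}$, as $\alpha_1,\dots,\alpha_R$. List the numbers $q+1-\theta$ for $\theta>0$, with multiplicities $\sum_i\rk E^q_{B_i,\theta}$, as $\beta_1,\dots,\beta_R$. Put $e_q=\deg E^q|_\ff$ and $r_q=\sum_{i,\theta>0}\rk E^q_{B_i,\theta}$. The equation $\chi(G_q|_\ff)=0$ says that $e_{q+1}-e_q=r_q-\rk E^{q+1}$. Summation by parts gives
\[\sum e_q=\sum q\rk E^q-\sum(q+1)r_q,\qquad
2\sum qe_q=\sum q(q-1)\rk E^q-\sum q(q+1)r_q.\]
As $-\sum e_q$ is the sum of all exponents on $\ff$, the first equation means $\sum\alpha_j=\sum\beta_j$. Adding the parabolic terms to the second gives
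\begin{equation}\label{eq:fiber}
2\lambda\cdot\ff=\sum(\alpha_j^2-\alpha_j)-\sum(\beta_j^2-\beta_j)+b_\infty-\sum_ib_i.
\end{equation}
Let $\alpha_0=d/2+\{-a\}$. All but $R'$ of the exponents around $B_\infty$ equal $\{-a\}$, and for these $|\alpha_j-\alpha_0|\le d/2$. For the others, $|\alpha_j-\alpha_0|\le d/2+1$. Since $\sum\alpha_j=\sum\beta_j$, the difference of the first two sums in \eqref{eq:fiber} is
\[\sum(\alpha_j-\alpha_0)^2-\sum(\beta_j-\alpha_0)^2\le Rd^2/4+(d+1)R'.\]
Combining \eqref{eq:delta}, \eqref{eq:ineq} and \eqref{eq:fiber}, we arrive at
\begin{equation}\label{eq:final}
\Psi(\xi)+3\kappa\max(1/6-\xi,0)\le\rho\bigl(Rd^2/4+(d+1)R'\bigr).
\end{equation}

\noindent\textbf{Step 6. Averaging.}
Put $b(y)=\{y\}(1-\{y\})$. Each $b_i$ and $b_I$ has the form $\sum_\sigma b(\sigma+d/2+\xi)$, where $e^{-2\pi i\sigma}$ runs through a multiset $\Sigma_\Delta$ that does not depend on $\xi$. This function of $\xi$ is continuous and has period $1$. It is even, because $\Sigma_\Delta$ is stable under conjugation. Its integral over $[0,1/2]$ is therefore $|\Sigma_\Delta|/12$. Since $|\Sigma_{\Delta_I}|$ is the sum of the sizes for the indices $i\in I$, we get $\int_0^{1/2}\Psi=0$.

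Inequality \eqref{eq:final} holds for all but finitely many rational $\xi\in(0,1/2)$, and hence on the whole interval. Integrating it gives
\[\frac\kappa{24}\le\frac\rho2\Bigl(\frac{Rd^2}4+(d+1)R'\Bigr).\]
This proves Theorem \ref{th:cusps}.\qed

\section{A Degree Theorem for Statistical Models}\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]\label{th:main}
Let $X\subset(\C^*)^{n+1}$ be a closed irreducible subvariety of dimension $d\ge1$ and ML-degree $N\ge1$. Then
\[(d+2)\,N\ \le\ \deg\cD_X\ \le\ 3d^2\,\NIC.\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose in addition that $X$ is smooth and defined over $\mathbb R$, or that $X$ is the model of $m_1\times m_2$ matrices of rank at most $r$. Then $\deg\cD_X\le3d^2N$. The set $\{\cD_X\ne0\}\subset\mathbb R^{n+1}$ has at most $6(6d^2N)^{n+1}$ connected components. On each of them, the numbers of real and of positive critical points are constant for general data, and for all data if $X$ is smooth.
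\end{corollary}

\begin{proof}
For determinantal varieties, the characteristic cycle of the intersection complex is irreducible \cite{Zha}, and the conormal variety is normal \cite{Str}. Both properties pass from the cone to $X$. So in both cases $\NIC=N$ by \eqref{eq:FK}, and Proposition \ref{pr:meaning}(2) applies. By Warren's bound \cite{War}, the complement of a real hypersurface of degree $k$ in $\mathbb R^{n+1}$ has at most $6(2k)^{n+1}$ components.
\end{proof}

\subsection{Examples for the Main Theorem}
We write $u_+$ for the sum of the data.

\begin{example}[Full Simplex]
For $X=\{\sum p_i=1\}$ we have $d=n$, $N=1$ and $p_i=u_i/u_+$. So $\cD_X=u_0\cdots u_nu_+$, and the lower bound is attained. For smooth curves the two bounds coincide.
\end{example}

\begin{example}[Singular Curves]\label{ex:horn}
Choose nonzero integers $r_1,\dots,r_k$ with $\sum r_j=\sum jr_j=0$. Let $X\subset(\C^*)^2$ be parametrized by
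\[p_0=\prod_j(t-j)^{r_j},\qquad p_1=\prod_j(t-j)^{-jr_j}.\]
This is a Horn uniformization \cite{Huh14}. We have $t\,d\log p_0+d\log p_1=0$, so the only critical point is $t=u_0/u_1$. Thus $d=N=1$, while $\cD_X=\prod_j(u_0-ju_1)$ has degree $k$. Here $\NIC=k-2$.
\end{example}

\begin{example}[Matrix Models]\label{ex:matrices}
For matrices of bounded rank, every critical point has the row sums of $u/u_+$, because the rank is invariant under scaling rows. So along each divisor $Q$ over $u_+=0$, some $p_i$ has a pole of order at least $e$. By Lemma \ref{lm:mu}, all $p_i$ have the same pole order there. If the eliminant $E_f$ has degree $N$ in $p_0$, it follows that $u_+^N$ divides its leading coefficient. Its discriminant then has degree at least $2N(N-1)$.

For $3\times m$ matrices of rank at most two, with $m\ge3$, we have $d=2m+1$ and $N=2^{m+1}-6$ \cite{RW}. Corollary \ref{cor:main} gives $\deg\cD_X=O(N\log^2N)$. So $\cD_J$ accounts for a vanishing fraction of the degree of that discriminant as $m\to\infty$. The gain is asymptotic: for $m=3$, our upper bound exceeds $342$.
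\end{example}

\subsection{Proof of the Main Theorem}
For $k\ge1$, let
\[W_k=\{x\in T:(x_0^k,\dots,x_n^k)\in X\}.\]
Embed $T$ in $\C^{n+2}$ by $x\mapsto(x,1/\prod x_i)$. Fix $M\ge4$, and choose $l$ and $g$ very general, so that Section \ref{sec:cusps} applies to every $W_k$. Let $\kappa_k$, $R_k$ and $R'_k$ be the resulting numbers.

Write $Df=(x_i\partial f/\partial x_i)_i$ for the logarithmic gradient on $T$, and $D^2f$ for the logarithmic Hessian. A smooth point $x\in W_k$ is critical for $f_t$ exactly when
\begin{equation}\label{eq:crit}
(x^k,Df_t(x))\in\Lambda_X^\circ.
\end{equation}

\begin{lemma}\label{lm:rank}
We have $R_k\le k^{n+1}\NIC+O(k^n)$ and $R_k'=O(k^n)$.
\end{lemma}

\begin{proof}
The complex $\IC_{W_k}$ is the pullback of $\IC_X$ by an \'etale map. So $R_k$ counts, with multiplicities, the preimage of $\sum m_Z\Lambda_Z$ under $x\mapsto(x^k,Dg(x))$. This preimage is finite by Lemma \ref{lm:general}.

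Choose a smooth compactification of $T$ on which $x$ and $Dg$ extend to morphisms to $\PP^{n+1}$, with hyperplane classes $H_1$ and $H_2$. Then $x^k$ has class $kH_1$, and $H_1^{n+1}=1$. The closure of $\Lambda_Z$ in $\PP^{n+1}\times\PP^{n+1}$ therefore pulls back to a class of degree $k^{n+1}N(Z)+O(k^n)$. By Kleiman's theorem, this is the number of preimages of a general translate. Isolated preimages persist, with their multiplicities, under small translations. The first claim now follows from \eqref{eq:FK}.

The cohomology of $\IC_{W_k}$ is the sum of the cohomologies of $\IC_X\otimes\mathcal M$ over the $k^{n+1}$ rank one local systems $\mathcal M$ on $T$ of order dividing $k$. Take a resolution $\tilde X\to X$ and a normal crossing compactification of $\tilde X$. Since $\tilde X\to T$ is proper, some $p_i$ has a zero or pole along each boundary divisor. So all but $O(k^n)$ of the $\mathcal M$ have nontrivial monodromy around every boundary divisor. For these, $H^*_c(\tilde X,\mathcal M)\to H^*(\tilde X,\mathcal M)$ is an isomorphism. By the decomposition theorem, the same holds for $\IC_X\otimes\mathcal M$. By Artin vanishing, its cohomology then lies in degree $0$ and has dimension $\NIC$. Thus \eqref{eq:Rprime} gives $R_k-R_k'\ge k^{n+1}\NIC-O(k^n)$.
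\end{proof}

\begin{lemma}\label{lm:many}
We have $\liminf_{k\to\infty}\kappa_k/k^{n+1}\ge\deg\cD_X$.
\end{lemma}

\begin{proof}
Near a general point of a divisor $Q$ with $\mu=\mu_Q>0$, the normal form \eqref{eq:normal} holds, the set $\{z\ne0\}$ embeds in $\Lambda_X^\circ$, and
\[z\partial_z\log p=z^{e-\mu}\eta(z,v)\]
for a nowhere vanishing holomorphic vector $\eta$. Call $\zeta\in T$ \emph{good} if the following hold.
\begin{enumerate}
\item[(a)] The line $t\mapsto Df_t(\zeta)$ meets the reduced hypersurface $\{\cD_X=0\}$ transversally, in as many points as its degree.
\item[(b)] Every point $y$ above this line on a divisor $Q$ with $\mu_Q>0$ is general in the above sense.
\item[(c)] At each such $y$ we have $\nabla\varphi\cdot D^2f_t(\zeta)\,\eta\ne0$.
\end{enumerate}
For fixed $\zeta$, the vectors $Dg(\zeta)$ and $Dl(\zeta)$ and the symmetric matrix $D^2g(\zeta)$ can be prescribed freely. So, for general $g$ and $l$, the good points contain a dense Zariski open subset of $T$. For a good point, the numbers $\mu$ at the points $y$ add up to $\deg\cD_X$.

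Fix a good point $\zeta_0$ of the compact torus, and one of its points $y$. By (a), the equation $\varphi(Df_t(x))=z^e$ can be solved as $t=\vartheta(x,z^e)$ for $x$ near $\zeta_0$. The other coordinates of $Df_t(x)$ become functions $v(x,z^e)$.

Let $\zeta$ be a $k$-torsion point near $\zeta_0$. Put $z=k^{-1/\mu}z'$, with $z'$ in a fixed closed disc in $\C^*$, on which we fix a logarithm. For large $k$, the contraction principle shows that
\begin{equation}\label{eq:solve}
\log x=\log\zeta+\tfrac1k\bigl(w\log z+\psi(z,v(x,z^e))\bigr)
\end{equation}
has a unique solution $x(z)$ near $\zeta$. It is holomorphic in $z$, and $x(z)-\zeta=O(k^{-1}\log k)$. By \eqref{eq:crit}, it is a critical point of $f_t$ on the smooth part of $W_k$. Differentiating, we find
\[z\frac{d\log x}{dz}=\frac{z^{e-\mu}}k\bigl(\eta+o(1)\bigr),\qquad
z\frac{dt}{dz}=\frac{z^{e-\mu}}k\bigl(A+A'z'^{\,\mu}+o(1)\bigr),\]
uniformly in $\zeta$ and $z'$. Here $A=D\vartheta\cdot\eta$ and $A'=e\,\partial_2\vartheta$ are evaluated at $(\zeta,0)$. They are nonzero by (c) and (a).

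Take disjoint discs around the $\mu$ roots of $A+A'z'^{\,\mu}$ at $\zeta_0$. By Rouch\'e's theorem, each contains a point with $dt/dz=0$ and $dx/dz\ne0$, provided that $\zeta$ is close to $\zeta_0$ and $k$ is large. At such a point, $dx/dz$ lies in the kernel of the Hessian of $f_t$ on $W_k$, so we have a cusp. The pair $(x,t)$ determines the point of $Y$, hence $y$ and $z$, and then $\zeta$ by \eqref{eq:solve}. So we obtain $\deg\cD_X$ cusps for each torsion point in a small box around $\zeta_0$, and all are distinct.

The points of the compact torus that are not good lie in a closed null set. Finitely many disjoint closed boxes as above therefore cover a proportion of it arbitrarily close to $1$. For large $k$, different boxes give different cusps, since $x-\zeta\to0$. The $k^{n+1}$ torsion points become equidistributed, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
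Apply Theorem \ref{th:cusps} to $W_k$, divide by $k^{n+1}$, and let $k\to\infty$. Lemmas \ref{lm:rank} and \ref{lm:many} give $\deg\cD_X\le3d^2\NIC\,M/(M-1)$. Letting $M\to\infty$ proves the upper bound.

For the lower bound, the identity $\sum u_i\,d\log p_i=0$ and its exterior derivative show that $\sH$ is symmetric and that $\sH u=0$. The generic rank of $\sH$ is $d$, since $p$ dominates $X$. Choose general vectors $v_0,\dots,v_d$, and restrict
\[G=\det\bigl(v_i^{\mathsf T}\sH v_j\bigr)_{1\le i,j\le d}\]
to the curve that $Y$ defines over the projective line through $v_0$ and $v_1$. It is a rational section of the pullback of $\cO(-d)$, and it is nonzero over $v_0$. So it has $dN$ more poles than zeros.

In the coordinates \eqref{eq:normal}, only one column of $\sH$ has a pole. Hence $G$ has pole order at most $\mu_Q$ along $Q$, and at most $\deg\cD_X$ poles in total. At $u=v_1+\tau v_0$ we have $\sH v_1=-\tau\sH v_0$. By symmetry, $G$ is divisible by $\tau^2$ at each of the $N$ points over $v_1$. Therefore $\deg\cD_X\ge dN+2N$.
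\end{proof}

\section{Sharpness of the Upper Bound}\label{sec:sharp}

\begin{proposition}\label{pr:chern}
Let $D$ be a simple normal crossing divisor on a smooth projective variety $Z$. Let $Z\setminus D\to T$ be a finite immersion, birational onto $X$. Suppose that the forms $d\log p_i$ generate $\Omega_Z^1(\log D)$, and let $c_i$ be the Chern classes of this bundle. Then $N=\NIC=c_d$ and
\[\deg\cD_X=2c_1c_{d-1}+dc_d.\]
\end{proposition}

\begin{proof}
The zero scheme $V\subset Z\times\PP^n$ of $\sum u_i\,d\log p_i$ is a projective bundle over $Z$. It has degree $c_d$ over $\PP^n$. As $Z\setminus D$ is the normalization of $X$, we also have $\NIC=(-1)^d\chi(Z\setminus D)=c_d$.

By Lemma \ref{lm:mu}, the divisor of $\cD_X$ is the pushforward of the ramification divisor of $V\to\PP^n$ plus the preimage of $D$. Let $h$ be the hyperplane class of $\PP^n$. By adjunction, this sum has class $2c_1+dh$. The preimage in $V$ of a general line has class $c_dh^{n-1}+c_{d-1}h^n$. Intersecting the two classes gives the formula.
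\end{proof}

\begin{example}[Four-Sided Die]
The running example of \cite{TWZ} is the complement of five general lines in $\PP^2$. Here $c_1^2=4$ and $c_2=3$, so $\deg\cD_X=14$. Each line contributes the square of a linear form. Thus $\cD_X$ is $(u_0u_1u_2u_3u_+)^2$ times the quartic $\cD_J$ computed in \cite{RT,TWZ}.
\end{example}

\begin{theorem}\label{th:sharp}
For every $d\ge1$ there is a sequence of $d$-dimensional models $X_k\subset\{\sum p_i=1\}$, with complex coefficients, such that $\NIC(X_k)=N(X_k)$ and
\[\deg\cD_{X_k}/N(X_k)\longrightarrow d(d+2).\]
\end{theorem}

\begin{proof}
There is a smooth compact quotient of the complex $d$-ball whose Albanese map is an immersion. For $d=1$, take a curve of genus at least two. For $d\ge2$, this is due to Kazhdan and Eyssidieux; see \cite[Section 3]{LP}. Let $Z$ be the normalization of its image in the Albanese variety $A$. Then $Z$ is smooth and immersed in $A$, and the ball quotient is an \'etale cover of $Z$. By Hirzebruch proportionality, the cotangent bundle of $Z$ satisfies
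\[c_1c_{d-1}=\binom{d+1}2c_d>0.\]

Fix an embedding $A\subset\PP^n$, with hyperplane class $H$. Let $Z_k$ be a connected component of the pullback of $Z$ under multiplication by $k$ on $A$. Choose general coordinates $l_0,\dots,l_n$ on $\PP^n$, and put $p_i=l_i/\sum_jl_j$. The $n+2$ hyperplanes $l_i=0$ and $\sum_jl_j=0$ cut out a simple normal crossing divisor $D$ on $Z_k$. By transversality, Proposition \ref{pr:chern} applies to the image $X_k$ of $Z_k\setminus D$, and
\[c\bigl(\Omega^1_{Z_k}(\log D)\bigr)=c\bigl(\Omega^1_{Z_k}\bigr)(1-H)^{-(n+2)}.\]
On $Z_k$, the class $H$ is numerically $k^{-2}$ times the pullback of a fixed class on $Z$. After division by the degree of $Z_k\to Z$, the logarithmic Chern numbers therefore converge to the Chern numbers of $\Omega_Z^1$. The ratio in question tends to $2\binom{d+1}2+d=d(d+2)$.
\end{proof}

Thus the supremum of $\deg\cD_X/\NIC$ over complex models of dimension $d$ lies between $d(d+2)$ and $3d^2$. We have not determined its exact value for $d\ge2$.

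\end{document}
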